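\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Su}{\mathsf{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\poly}{\operatorname{poly}}

\title{Replica approach to smooth, strongly convex portfolio optimization: a proof to all orders in $1/N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of an additive convex risk estimator, plus a separable strongly convex penalty, over $N$ portfolio weights. The sample consists of $T$ Gaussian observations, with $N/T$ of order one. The loss and the penalty are smooth, with bounded derivatives of order two and higher. We prove that the replica method is exact for these problems to all orders in $1/N$: the loop expansion around the replica symmetric saddle point, continued term by term to a real number $n$ of replicas, is the asymptotic expansion of $\ln\E Z^n$. This holds for $\beta n$ in a fixed interval around zero, uniformly in the inverse temperature $\beta\in[1,\infty]$, so it covers the optimization problem itself. It gives complete expansions for all cumulants of the optimal in-sample cost and all moments of the estimation error. The first correction to $\ln\E Z^n$ is an explicit function of the eigenvalues of the replica Hessian, counted with their non-integer multiplicities.
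\end{abstract}

\section{Introduction}

When the number $N$ of securities is comparable to the length $T$ of the available time series, an optimized portfolio carries a large estimation error. Much of what is known about this error was found by the replica method. It has been applied to Expected Shortfall \cite{CKM}, to the absolute deviation \cite{CM}, to the full mean-variance problem \cite{VCK} and, recently, to rare values of the optimal loss in regression \cite{BCCV}.

The method computes a moment $\E Z^n$ of the partition function by a saddle point expansion at integer $n$, and then treats $n$ as a real number. Varga-Haszonits, Caccioli and Kondor \cite{VCK} observed that for the variance the saddle point is unique and its Hessian never degenerates for $N/T<1$. They conjectured that convexity is what makes the continuation in $n$ legitimate, and suggested that the method could be given a rigorous foundation for convex risk measures.

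The leading term of the prediction has been confirmed in many convex models by other means. At positive temperature this goes back to Shcherbina and Tirozzi \cite{ST} and Talagrand \cite{Tal}; see \cite{BCPS,CCM} for recent results. At zero temperature it follows from Gaussian comparison inequalities \cite{TAH}. Beyond the leading term, and outside the quadratic models of random matrix theory, less is known. There are central limit theorems for the Gardner model \cite{STclt} and for symmetric perceptrons \cite{DGHL}. For the Sherrington--Kirkpatrick model there are higher order expansions of the overlap at high temperature \cite{BMRT}.

The replica method predicts much more. Fluctuations around the saddle point produce a series in $1/N$, whose terms are sums over the entries of $n\times n$ matrices with $n\to0$; see for example \cite{PRS}. The first correction involves the Hessian, with eigenvalues of multiplicity $n-1$ or $n(n-3)/2$. For an optimization problem one must also exchange the limits $N\to\infty$ and $\beta\to\infty$.

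In the present paper we prove that the whole series is correct for Gaussian samples, smooth convex additive losses and smooth, strongly convex separable penalties (Assumption A below). No smallness is required of the loss or of the sample size. The estimates are uniform down to zero temperature, and the series may be differentiated in $\beta n$. To our knowledge no such result was available for non-quadratic problems of this type.

The interpolation we use is of the kind developed in \cite{Tal}. Solving loop equations order by order is a standard device in matrix models \cite{BG}, and the rules for summing over a real number of indices are those of Deligne's category \cite{Del}. The main new ingredient is a bound on the response functions of a strongly convex system that is uniform in both dimension and temperature. It controls the replica sums even though each of them carries a factor $\beta$.

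The scope of the result is limited in three ways. Smoothness excludes Expected Shortfall itself, the $\ell_1$ penalty and a hard ban on short selling, although smoothed versions are allowed. The product $\beta n$ must lie in a fixed interval around zero. Finally, we prove that the continuation used in practice gives the right answer; we do not claim that it is the only continuation of the integer moments.

Sec.~2 defines the model. Sec.~3 states the replica prediction and proves it, with all the calculations in the main text. Sec.~4 summarizes the results.

\section{Convex portfolio optimization as a statistical physics model}

Let $X$ be a $T\times N$ matrix with independent $\mathcal N(0,1/N)$ entries, let $g\in\mathbb R^T$ be an independent standard normal vector, and put $r=N/T$. The cost of $w\in\mathbb R^N$ is
\begin{equation}\label{H}
H(w)=\sum_{i=1}^N\rho_i(w_i)+\sum_{t=1}^T\ell_t\big((Xw)_t+\sigma g_t\big).
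\end{equation}
A \emph{site} $j$ is either an asset $i$ or a period $t$. We write $f_j$ for the corresponding function $\rho_i$ or $\ell_t$, and set $\lambda_j=1+|f_j(0)|+|f_j'(0)|$.

\medskip\noindent\textbf{Assumption A.} The $f_j$ are smooth, and there are constants $\kappa\in(0,1]$ and $\Lambda_k\ge1$ such that $|\sigma|,r,1/r\le\Lambda_1$ and
\[
\rho_i''\ge\kappa,\qquad \ell_t''\ge0,\qquad \sup|f_j^{(k)}|\le\Lambda_k,\qquad \frac1N\sum_j\lambda_j^k\le\Lambda_k\qquad(k\ge2).
\]
The functions may depend on $N$, but these constants may not.
\medskip

With a riskless asset and independent risky ones, $w$ is the vector of standardized risky positions. The $\rho_i$ then contain the expected returns and the cost of holding a position. The choice $\ell_t(z)=z^2/2$ gives the variance, and $\ell_t(z)=\ln(1+e^{-z-z_0})$ a smoothed shortfall beyond a threshold $z_0$.

The constraints of \cite{VCK} also lead to \eqref{H} when the expected returns are known. Take $N+2$ securities with a general covariance matrix, and whiten the returns. The budget and return constraints leave the portfolios $v_0+w$, where $v_0$ is the true efficient portfolio and $w$ lies in an $N$-dimensional subspace orthogonal to it. With $|v_0|^2=N\sigma^2$, the return on $v_0$ is the term $\sigma g_t$. An $\ell_2$ penalty becomes separable after a rotation of the subspace, and Assumption A is then a condition on its coefficients. If $w^*$ minimizes $H$, the ratio of the out-of-sample variance to the true optimal variance is $1+|w^*|^2/(N\sigma^2)$. Thus $|w^*|^2/N$ measures the estimation error.

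At temperature $\tau=1/\beta\in(0,1]$ we define
\[
Z=\int e^{-H(w)/\tau}\frac{dw}{(2\pi\tau)^{N/2}},\qquad W=\tau\ln Z ,
\]
and at $\tau=0$ we put $W=-\min H$. Gibbs averages over independent replicas $w^1,w^2,\dots$ are denoted by $\langle\cdot\rangle$; at $\tau=0$ every replica equals $w^*$. As in \cite{FL,BCCV}, we scale the number of replicas as $n=s\tau$. The quantity to be computed is
\[
\Phi(s,\tau)=\ln\E e^{sW},
\]
which equals $\ln\E Z^n$ for $\tau>0$.

\section{Finite-size corrections and the replica method}

\subsection{The replica prescription}\label{s:presc}

\paragraph{Sums over replicas.} We absorb the temperature into the sums and the Kronecker symbols:
\[
\Su_a=\tau^{-1}\sum_{a=1}^n,\qquad d_{ab}=\tau\delta_{ab},\qquad (A|B)=\tfrac12\Su_a\Su_bA_{ab}B_{ab}.
\]
For a partition $\pi$ of $k$ index slots, let $d_\pi$ equal $\tau^{k-|\pi|}$ if the indices are constant on each block, and $0$ otherwise. An \emph{invariant tensor} is a combination $\sum_\pi c_\pi d_\pi$, and its norm is $\sum_\pi|c_\pi|$. For $\tau>0$, every function of the indices that depends only on their coincidences has a unique such form.

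Multiplying two $d_\pi$, or identifying two slots, gives another $d_\pi$ times a nonnegative power of $\tau$. Applying $\Su$ to a slot deletes it, with a factor $s$ if it was a block by itself and a factor $1$ otherwise. For real $s$ and $\tau\in[0,1]$ we take these rules as the definition. This is the usual continuation, in which $m$ distinct indices can be chosen in $n(n-1)\cdots(n-m+1)$ ways. Two facts will be used throughout.
\begin{itemize}
\item The operations are bounded in norm, uniformly for $|s|\le1$ and $\tau\in[0,1]$.
\item They are polynomial in $(s,\tau)$. Hence an algebraic identity that holds for arbitrary coefficients $c_\pi$ and all large integers $n$ holds for all $(s,\tau)$. We call this \emph{polynomial continuation}.
\end{itemize}

A \emph{vector} will be a pair of symmetric replica matrices, with $(\cdot|\cdot)$ summed over the two components. All contractions, gradients $\partial$ and traces refer to this product. Let $J$ exchange the two components. The invariant operators on vectors form a finite-dimensional algebra.

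\paragraph{The action.} For integer $n$, the standard calculation writes $\E Z^n$ as an integral of $e^{N\mathcal A}$ over the overlap matrix $Q$ and its conjugate $\hat Q$, where
\begin{equation}\label{action}
\mathcal A=-(Q|\hat Q)+\frac1N\sum_i\ln\int e^{(\hat Q|ww^\top)-\Su_a\rho_i(w^a)}\prod_a\frac{dw^a}{\sqrt{2\pi\tau}}+\frac1N\sum_t\ln\E e^{-\Su_a\ell_t(z^a)} .
\end{equation}
Here $z$ is a centered Gaussian vector with covariance $Q_{ab}+\sigma^2$. The integral is normalized to equal $1$ when only the first term of $\mathcal A$ is kept.

A replica symmetric point $c=(q,\Delta,\hat q,\hat\Delta)$ is given by $Q_{ab}=q+\Delta d_{ab}$ and $\hat Q_{ab}=\hat q-\hat\Delta d_{ab}$. It defines the single-site problems
\begin{align*}
M_i(\zeta_i)&=\tau\ln\int e^{[\zeta_iw-\hat\Delta w^2/2-\rho_i(w)]/\tau}\frac{dw}{\sqrt{2\pi\tau}},&\zeta_i&\sim\mathcal N(0,\hat q),\\
M_t(\zeta_t)&=\tau\ln\int e^{-[\xi^2/2+\ell_t(\zeta_t+\sqrt\Delta\,\xi)]/\tau}\frac{d\xi}{\sqrt{2\pi\tau}},&\zeta_t&\sim\mathcal N(0,q+\sigma^2),
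\end{align*}
which become maxima at $\tau=0$. Put $\E_j[\,\cdot\,]=\E[e^{sM_j}\,\cdot\,]/\E e^{sM_j}$. The action at $c$ is
\begin{equation}\label{G0}
\Gamma_0=\frac s2\big(q\hat\Delta-\hat q\Delta-sq\hat q+\tau\Delta\hat\Delta\big)+\frac1N\sum_j\ln\E e^{sM_j}.
\end{equation}
The saddle point equations, abbreviated $c=\mathcal T(c)$, are
\begin{equation}\label{sp}
q=\frac1N\sum_i\E_iM_i'^2,\quad \Delta=\frac1N\sum_i\E_iM_i'',\quad \hat q=\frac1N\sum_t\E_tM_t'^2,\quad \hat\Delta=-\frac1N\sum_t\E_tM_t''.
\end{equation}

\paragraph{The loop expansion.} For a smooth function $W$ of fields $\zeta_j$, we define the moments of commuting symbols $\omega_j^a$ by
\begin{equation}\label{mom}
\langle\omega_{j_1}^{a_1}\cdots\omega_{j_k}^{a_k}\rangle=\sum_\pi d_\pi\prod_{B\in\pi}\Big(\prod_{l\in B}\frac{\partial}{\partial\zeta_{j_l}}\Big)W .
\end{equation}
For $\tau>0$ this says that different replicas are independent, and that within one replica $\langle P(\omega)\rangle=Z^{-1}P(\tau\nabla_\zeta)Z$ with $Z=e^{W/\tau}$. In an expression with summed indices, the sums are performed after the average.

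Let $\Omega_j=(\omega_j^a\omega_j^b)_{ab}$ and
\[
y_i=(\Omega_i-Q,\,0),\qquad y_t=(0,\,\Omega_t-r\hat Q).
\]
Let $C_p^{(j)}$ be the $p$th cumulant tensor of $y_j$ under $\E_j\langle\cdot\rangle$, with $W=M_j$ in \eqref{mom}, and let $C_p=N^{-1}\sum_jC_p^{(j)}$. These are invariant tensors, defined for real $s$. Equation \eqref{sp} says that $C_1=0$.

In \eqref{action}, a variation $\delta\hat Q$ inserts $(\delta\hat Q|\Omega_i)$ into the $i$th integral. By the heat equation, $\delta Q$ inserts $(\delta Q|\Omega_t)$ into the $t$th expectation. So if $(\hat Q,Q)$ is moved from a saddle point by $\varepsilon\phi$, with $\varepsilon=N^{-1/2}$, the Taylor series of $N\mathcal A$ is
\[
N\Gamma_0-\tfrac12(\phi|J\phi)+\Psi(\phi),\qquad \Psi(\phi)=\sum_{p\ge2}\frac{\varepsilon^{p-2}}{p!}C_p[\phi^p].
\]
The Hessian is $C_2-J$. The Gaussian integration gives
\begin{equation}\label{G1}
\Gamma_1=-\tfrac12\ln\det(1-C_2J):=\tfrac12\int_0^1\Tr\big[C_2J(1-uC_2J)^{-1}\big]du .
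\end{equation}
For $L\ge2$, let $\Gamma_L$ be the sum of the connected vacuum diagrams with $L$ loops, with propagator $(J-C_2)^{-1}$, vertices $C_p$ $(p\ge3)$ and the usual symmetry factors. Diagrams with insertions of $Q$ give, in the same way, a series in $1/N$ for each moment of the overlaps.

\begin{theorem}\label{main}
Under Assumption A there are $R>0$ and $s_0\in(0,1)$, depending only on its constants, such that the following holds for $|s|\le s_0$ and $0\le\tau\le1$.
\begin{enumerate}
\item[(i)] Equations \eqref{sp} have exactly one solution in the box
\[
\mathcal B=\{0\le q,\hat q\le R,\ \ 0\le\Delta\le1/\kappa,\ \ 0\le\hat\Delta\le\Lambda_2/r\}.
\]
At this solution $1-uC_2J$ is invertible for all $u\in[0,1]$. Each $\Gamma_L$ is continuous in $(s,\tau)$, and each of its derivatives in $s$ is bounded uniformly in $N$ and $\tau$.
\item[(ii)] For all $k,m\ge0$,
\[
\frac{\partial^m}{\partial s^m}\Big[\Phi(s,\tau)-\sum_{L=0}^kN^{1-L}\Gamma_L(s,\tau)\Big]=O(N^{-k}).
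\]
\item[(iii)] If $F$ is a monomial in the overlaps $w^a\cdot w^b/N$, then $\E[e^{sW}\langle F\rangle]/\E e^{sW}$ differs by $O(N^{-k})$ from the first $k$ terms of its diagrammatic series.
\end{enumerate}
The errors are uniform in $s$ and $\tau$.
\end{theorem}

At $s=\tau=0$, part (ii) says that the $m$th cumulant of $\min H$ has the expansion $(-1)^m\sum_LN^{1-L}\partial_s^m\Gamma_L(0,0)$. Part (iii) gives the expansion of every moment of $|w^*|^2/N$.

The proof occupies Subsections \ref{s:avg}--\ref{s:all}. We work at $\tau>0$ unless we say otherwise. Constants may depend on the order of a tensor or an expansion, but not on $N$, $\tau$, $s$, $c\in\mathcal B$ or the interpolation parameters. The notation $O(\cdot)$ for a replica tensor refers to the norm above. The value of $R$ is fixed in Lemma \ref{exist} independently of $s_0$, and $s_0$ is decreased finitely many times.

\subsection{Averaging over the samples}\label{s:avg}

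Fix $c\in\mathcal B$, not necessarily a saddle point. For $\theta\in[0,1]^{T\times N}$ put $\bar\theta_i=1-T^{-1}\sum_t\theta_{ti}$ and $\bar\theta_t=1-N^{-1}\sum_i\theta_{ti}$. Take independent centered Gaussian variables $X_{ti}$, $\zeta_i$, $\zeta_t$ with variances $\theta_{ti}/N$, $\bar\theta_i\hat q$, $\sigma^2+\bar\theta_tq$. For $v=(w,\xi)\in\mathbb R^{N+T}$ define
\[
H_\theta(v,\zeta)=\sum_i\Big[\rho_i(w_i)+\tfrac12\bar\theta_i\hat\Delta w_i^2-\zeta_iw_i\Big]+\sum_t\Big[\tfrac12\xi_t^2+\ell_t\big((Xw)_t+\zeta_t+\sqrt{\bar\theta_t\Delta}\,\xi_t\big)\Big].
\]
From now on $Z=e^{W/\tau}=\int e^{-H_\theta/\tau}dv/(2\pi\tau)^{(N+T)/2}$, and $\langle\cdot\rangle$ is given by \eqref{mom}. At $\theta\equiv1$ this is the original model, with $\omega_i^a=w_i^a$. At $\theta\equiv0$ we have $W=\sum_jM_j$. We write
\[
\nu_\theta(F)=\frac{\E[Z^n\langle F\rangle]}{\E Z^n},\qquad Y=\varepsilon\sum_jy_j .
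\]

Suppose that a parameter $x$ enters through $\tau\partial_xZ=P(\tau\nabla_\zeta)Z$, where $P$ is a polynomial with constant coefficients. Then
\begin{equation}\label{insert}
\partial_x\big(Z^n\langle F\rangle\big)=Z^n\langle F\,\Su_aP(\omega^a)\rangle .
\end{equation}
Indeed, for a monomial in $m$ distinct replicas, $Z^n\langle F\rangle$ is $Z^{n-m}$ times a product of $m$ derivatives of $Z$. The Leibniz rule gives one term for each of these replicas, and $n-m$ times the term with a new replica. This is the continued sum over $a$.

For $x=\zeta_j$, $X_{ti}$, $\bar\theta_i\hat\Delta$, $\bar\theta_t\Delta$ the polynomial $P$ is $\omega_j$, $\omega_i\omega_t$, $-\omega_i^2/2$, $\omega_t^2/2$, respectively. The derivative of a Gaussian average in the variance is half the average of the second derivative. Hence the derivative of $\E[Z^n\langle F\rangle]$ in $\theta_{ti}$ multiplies $F$ by
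\begin{equation}\label{dtheta}
\frac1N(\Omega_i|\Omega_t)-\frac1T(\hat Q|\Omega_i)-\frac1N(Q|\Omega_t)=\frac1N(y_i|Jy_t)-\frac1T(Q|\hat Q).
\end{equation}
The growth bounds in the next subsection justify differentiation under $\E$ for small $|s|$.

We need two kinds of path. On the \emph{main path} $\theta\equiv u\in[0,1]$, and we write $\nu_u$. On the \emph{cavity path of site $j$}, $\theta$ equals $u$ except in the column or row of $j$, where it equals $u'\in[0,u]$. Summing \eqref{dtheta}, we find that up to additive constants $d/du$ and $d/du'$ insert, respectively,
\[
V=\tfrac12(Y|JY)\qquad\text{and}\qquad V_j=\varepsilon(y_j|JY).
\]
The constant on the main path is $-N(Q|\hat Q)$. Comparison with \eqref{G0} gives the exact relation
\begin{equation}\label{sumrule}
\Phi=N\Gamma_0+\int_0^1\nu_u(V)\,du .
\end{equation}

\subsection{The response functions}

Let $\varrho=1+\|X\|+|\zeta|/\sqrt N$, and let $\poly(\varrho)$ stand for a bound $C\varrho^C$. Derivatives of $W$ are taken in $\zeta$. First,
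\begin{equation}\label{crude}
|W|\le CN\varrho^2,\qquad |\nabla W|\le\sqrt N\poly(\varrho).
\end{equation}
Replacing each $\ell_t$ by its tangent at $0$ gives $H_\theta\ge\kappa|v|^2/4-CN\varrho^2$, hence the upper bound on $W$. The lower bound is Jensen's inequality with $v\sim\mathcal N(0,\tau I)$. Next, the Gibbs average of $v\cdot\nabla_vH_\theta$ is $\tau(N+T)$. Since $\nabla_v^2H_\theta\ge\kappa$, that of $|v|^2$ is at most $C(N+|\nabla_vH_\theta(0,\zeta)|^2)$. This bounds $\nabla W$, which is the Gibbs average of $-\nabla_\zeta H_\theta$.

For the higher derivatives we need a suitable norm. Let coordinate indices run over $D=2(N+T)$ values, padding with zeros where necessary. Take a tree with $k\ge2$ labelled leaves, and put a $D\times D$ matrix of operator norm at most $1$ on each edge. Multiply the matrix entries and sum over the indices at the inner vertices. We call the result a \emph{tree tensor} of order $k$. Inner vertices of degree two can be removed by multiplying matrices, so finitely many trees suffice.

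The \emph{tree norm} is the norm whose unit ball is the convex hull of the tree tensors. For $k=2$ it is the operator norm. It is submultiplicative when one leg of a tensor is contracted with one leg of another, because two trees joined at a leaf form a tree.

\begin{lemma}\label{tree}
For $k\ge2$, the tree norm of $\nabla^kW$ is at most $\poly(1+\|X\|)$, for all $\zeta$.
\end{lemma}

\begin{proof}
Up to a quadratic form of bounded norm, $H_\theta$ is a separable function composed with a linear map of $(v,\zeta)$ of norm at most $C(1+\|X\|)$. A bounded diagonal tensor is a bounded multiple of a tree tensor on a star. So all derivatives of $H_\theta$ of order at least two obey the stated bound.

Consider the Langevin equation $dv_x=-\nabla_vH_\theta(v_x,\zeta)\,dx+\sqrt{2\tau}\,dB_x$ in the time $x$, with $v_0=0$. For a fixed Brownian path, $v_x$ is smooth in $\zeta$, and
\[
\frac{d}{dx}\nabla_\zeta^kv_x=-\nabla_v^2H_\theta\,\nabla_\zeta^kv_x-U_k .
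\]
Here $U_1=\nabla_v\nabla_\zeta H_\theta$. For $k\ge2$, $U_k$ is a finite sum of derivatives of $H_\theta$, each leg but one being contracted with its own factor $\nabla_\zeta^l(v_x,\zeta)$, $1\le l<k$. The propagator of the homogeneous equation over a time $x$ has operator norm at most $e^{-\kappa x}$. By Duhamel's formula and induction on $k$, the tree norm of $\nabla_\zeta^kv_x$ is at most $\poly(1+\|X\|)$, uniformly in $x$, $\tau$ and the path.

By the chain rule, the same holds for all derivatives of $\zeta\mapsto-\E_B(\nabla_\zeta H_\theta)(v_x,\zeta)$. As $x\to\infty$ this function tends to $\nabla W$, since the dynamics contracts to the Gibbs measure. Its derivatives converge too, because those of every order are uniformly bounded.
\end{proof}

A \emph{network} has vertices carrying tensors $\nabla^kW$, $k\ge1$. Each leg is either joined to another leg by a \emph{link}, or closed by a \emph{pin}. A link carries $\varepsilon$ times a matrix of operator norm at most $1$, and a pin carries a vector of length at most $1$. The value of the network is the full contraction. Its \emph{size} is the number of links plus the number of pins.

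\begin{lemma}\label{net}
A connected network of size at least two is bounded by $\poly(\varrho)$. A network of size one is bounded by $\sqrt N\poly(\varrho)$.
\end{lemma}

\begin{proof}
The second claim follows from \eqref{crude} and Lemma \ref{tree} with $k=2$.

For the first we use the following theorem of Mingo and Speicher \cite{MS}. Let each edge of a connected multigraph carry a $D\times D$ matrix of operator norm at most $1$, and sum the product of the entries over all indices at the vertices. Shrinking each two-edge-connected component to a point leaves a tree. The sum is at most $D$ in absolute value if this tree is a point, and at most $D^{l/2}$ if it has $l\ge2$ leaves.

By Lemma \ref{tree} and multilinearity, we may replace each vertex with $k\ge2$ by a tree tensor. We replace a vertex $\nabla W$ by an edge to a new pendant vertex, carrying the matrix $(\nabla W)\mathbf 1^\top/D$ of norm $\poly(\varrho)$. We replace a pin $e$ in the same way, with the matrix $e\mathbf 1^\top/\sqrt D$; this multiplies the value by $\sqrt D$.

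In the resulting graph, a leaf component is either one of the new pendant vertices or contains a cycle. To a pendant vertex coming from a pin, assign that pin. To one coming from $\nabla W$, assign the adjacent link, which is a bridge. To a component with a cycle, assign a link on that cycle; one exists because the graph without its links is a forest. In a connected network of size at least two, $\nabla W$ is neither pinned nor linked to another $\nabla W$. The assignment is therefore well defined and injective.

The graph sum is thus at most $D^{\mathrm{size}/2}\poly(\varrho)$. The factors $\varepsilon$ from the links and $D^{-1/2}$ from the pins cancel this power of $D$.
\end{proof}

\subsection{The fluctuations of the overlap matrices}

\begin{lemma}\label{conc}
For every $\theta$, every monomial $F$ in the entries of $\tilde Y=Y-\nu_\theta(Y)$ and $\tilde\omega_j=\omega_j-\nu_\theta(\omega_j)$ satisfies $\nu_\theta(F)=O(1)$. Moreover, $\nu_\theta(Y)$ and $\nu_\theta(\omega_j)$ are $O(\sqrt N)$.
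\end{lemma}

\begin{proof}
Write $(X,\zeta)$ as a linear function of a standard Gaussian vector $\Xi$, and let $\mathbb P_s$ be the law of $\Xi$ tilted by $e^{sW}$. The function $\varrho$ is convex in $\Xi$, and $\mathbb P_0(\varrho>x)\le e^{-Nx^2/C}$ for $x\ge C$. For small $|s|$, \eqref{crude} gives $\E e^{2sW}\le e^{CN}$ and $\E e^{sW}\ge e^{-CN}$. By the Cauchy--Schwarz inequality there is an $x_0$, independent of $s$, such that
\begin{equation}\label{tail}
\mathbb P_s(\varrho>x)\le e^{-Nx^2/C}\qquad(x\ge x_0).
\end{equation}
Together with the second part of Lemma \ref{net}, this bounds the means.

A unit tangent vector in $\Xi$ gives variations with $\|\dot X\|\le\varepsilon$ and $|\dot\zeta|\le C$, and
\[
\dot W=\dot\zeta\cdot\nabla W+\sum_{t,i}\dot X_{ti}\big(\partial_iW\,\partial_tW+\tau\,\partial_i\partial_tW\big).
\]
This is a combination of networks of size one. Differentiating the identity in $\zeta$ shows that the variation of any connected network is a bounded combination of connected networks whose size is larger by one.

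By Lemma \ref{net}, on the convex set $\{\varrho\le x_0\}$ every network of size one is $C$-Lipschitz in $\Xi$, and the Hessian of $W$ in $\Xi$ is bounded. For small $s_0$, the potential $|\Xi|^2/2-sW$ has Hessian at least $1/2$ on this set. Lipschitz functions have sub-Gaussian fluctuations under such a measure, with a dimension-free constant \cite{BGL}. The complement is negligible by \eqref{tail}. Hence every network of size one, after subtraction of its mean, has bounded moments of all orders under $\mathbb P_s$.

Now give each factor of $F$ its own free replica indices and apply \eqref{mom}. A factor $Y$ is a link, whose matrix is the projection on the assets or on the periods. A factor $\omega_j$ is a pin. The coefficient of each $d_\pi$ is a product of connected networks. The components of size one are exactly the terms of the average of a single factor, namely
\[
\varepsilon\sum_i\big[(\partial_iW)^2+d_{ab}\,\partial_i^2W\big],\qquad \varepsilon\sum_t\big[(\partial_tW)^2+d_{ab}\,\partial_t^2W\big],\qquad \partial_jW .
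\]
Replacing $Y$ and $\omega_j$ by $\tilde Y$ and $\tilde\omega_j$ therefore centers these components and leaves all others unchanged. The others are bounded by $\poly(\varrho)$. H\"older's inequality completes the proof.
\end{proof}

\subsection{The saddle point}\label{s:saddle}

We first collect some facts about the single-site problems. Lemma \ref{tree} at $\theta\equiv0$ bounds $M_j^{(k)}$ for $k\ge2$. The argument for \eqref{crude}, applied to one site, gives $|M_j'(0)|\le C\lambda_j$ and $|M_j(0)|\le C\lambda_j^2$. For small $|s|$, the standardized field is strongly log-concave under $\E_j$, with mode $O(\lambda_j)$. So the $\E_j$-average of a polynomial in $M_j$ and its derivatives is bounded by $C\lambda_j^C$.

With
\begin{equation}\label{P}
P_j=\tfrac12\big(M_j'^2+\tau M_j''\big)
\end{equation}
we have $\partial_{\hat\Delta}M_i=-P_i$ and $\partial_\Delta M_t=P_t$. Derivatives in $q$ and $\hat q$ are given by the heat equation. It follows that $\mathcal T$, $\Gamma_0$ and the $C_p$ are smooth in $(c,s)$, with uniformly bounded derivatives. All this extends continuously to $\tau=0$: $M_j$ converges by Laplace's method, and the uniform bounds make its derivatives converge.

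\begin{lemma}\label{exist}
For suitable $R$ and $s_0$, equations \eqref{sp} have a solution in $\mathcal B$ for every $\tau\in[0,1]$.
\end{lemma}

\begin{proof}
The Brascamp--Lieb and Cram\'er--Rao bounds on a variance give
\[
0\le M_i''\le\frac1{\hat\Delta+\kappa},\qquad 0\le-M_t''\le\frac1{\Delta+1/\Lambda_2}.
\]
So $\mathcal T$ maps $\mathcal B$ into itself once its $q$ and $\hat q$ components are truncated at $R$. By Brouwer's theorem the truncated map has a fixed point. We show that the truncation is inactive there.

First let $s=0$. We have $(M_i'(\zeta)-M_i'(0))^2\le\zeta(M_i'(\zeta)-M_i'(0))/(\hat\Delta+\kappa)$, and similarly for $-M_t$. Gaussian integration by parts then gives
\[
\sqrt q\le C+\Big(\frac{\hat q\,\Delta}{\hat\Delta+\kappa}\Big)^{1/2},\qquad \sqrt{\hat q}\le C+\Big(\frac{(q+\sigma^2)\hat\Delta}{\Delta+1/\Lambda_2}\Big)^{1/2},
\]
with $C$ independent of $R$. The map $\mathcal T$ changes by $O(|s|)$ on $\mathcal B$, so these inequalities hold with $C+1$ when $|s|\le s_0(R)$. The product of the two slopes is at most $(\hat\Delta/(\hat\Delta+\kappa))^{1/2}$, which stays away from $1$. Hence $q,\hat q\le R_1$, with $R_1$ independent of $R$. Take $R=2R_1$.
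\end{proof}

\begin{lemma}\label{means}
The solution in $\mathcal B$ is unique, and continuous in $(s,\tau)\in[-s_0,s_0]\times[0,1]$. At this solution every monomial $F$ in $Y$ has $\nu_u(F)=O(1)$. On the cavity path of $j$, every monomial in $Y$ and $y_j$ has average $O(\lambda_j^C)$.
\end{lemma}

\begin{proof}
Let $c\in\mathcal B$ be arbitrary and put $\bar Y=\nu_u(Y)$. Since $\nu_u(\tilde Y)=0$, Lemma \ref{conc} gives
\[
\frac{d\bar Y}{du}=\nu_u(\tilde YV)=\nu_u\big(\tilde Y(\tilde Y|J\bar Y)\big)+\tfrac12\nu_u\big(\tilde Y(\tilde Y|J\tilde Y)\big)=O(1+\|\bar Y\|).
\]
At $u=0$ the four coefficients of $\varepsilon\bar Y$ are, up to sign, those of $\mathcal T(c)-c$. By Gronwall's inequality,
\begin{equation}\label{gron}
\|\nu_u(Y)\|\le C\big(1+\sqrt N\,|\mathcal T(c)-c|\big).
\end{equation}
At a solution this and Lemma \ref{conc} give $\nu_u(F)=O(1)$.

At $u=1$ the model does not depend on $c$, so $\varepsilon\bar Y$ is the difference between a fixed point of $\mathbb R^4$ and $c$. Therefore any $c,c'\in\mathcal B$ satisfy
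\[
|c-c'|\le C\big(|\mathcal T(c)-c|+|\mathcal T(c')-c'|+\varepsilon\big).
\]
Repeating every site $m$ times multiplies $N$ and $T$ by $m$, and changes neither $\mathcal T$, the $C_p$ nor the constants. Letting $m\to\infty$ removes the term $\varepsilon$. The inequality then passes to $\tau=0$, and gives uniqueness and continuity.

On the cavity path put $\bar\omega=\nu_\theta(\omega_j)$. At $u'=0$ the site is decoupled, so $|\bar\omega|\le C\lambda_j$. In $d\bar\omega/du'=\nu_\theta(\tilde\omega_jV_j)$ substitute $\omega_j=\bar\omega+\tilde\omega_j$ and $Y=\bar Y+\tilde Y$. The terms with only one centered factor vanish. Since $\varepsilon\bar Y$ and $\varepsilon\bar\omega$ are bounded, the rest is
\[
O(1+|\bar\omega|+\varepsilon\bar\omega^2)=O(1+|\bar\omega|).
\]
Thus $|\bar\omega|\le C\lambda_j$ on the whole path.

Finally, $d\bar Y/du'=\nu_\theta(\tilde YV_j)=O(\varepsilon\lambda_j^2(1+\|\bar Y\|))$, and $\varepsilon\lambda_j^2\le\Lambda_4^{1/2}$. Integrating from $u'=u$ gives $\bar Y=O(1)$. Lemma \ref{conc} now yields the last claim.
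\end{proof}

From here on $c$ is this solution.

\subsection{The loop equations and the stability of the saddle point}

Let $\D=\partial+uJY$, acting on polynomials in $Y$. Its components commute, because $J$ is symmetric.

\begin{lemma}\label{loop}
For every polynomial $F$ in $Y$ and every $k\ge1$,
\begin{equation}\label{loopeq}
\nu_u(YF)=\sum_{p=1}^k\frac{\varepsilon^{p-1}}{p!}\,\nu_u\big(C_{p+1}[\D^p]F\big)+O(\varepsilon^k).
\end{equation}
\end{lemma}

\begin{proof}
Fix a site $j$. On its cavity path, multiply $\nu_\theta$ by a scalar to obtain functionals $\tilde\nu_{u'}$ with
\[
\tilde\nu_u=\nu_u,\qquad \frac{d}{du'}\tilde\nu_{u'}(G)=\tilde\nu_{u'}(GV_j).
\]
The scalar is bounded, since its logarithmic derivative is $\nu_\theta(V_j)=O(\varepsilon\lambda_j^2)$. Let $e_k(x)=\sum_{l\le k}x^l/l!$. Taylor's formula and Lemma \ref{means} give, for every polynomial $G$ in $Y$ and $y_j$,
\begin{equation}\label{taylor}
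\nu_u(G)=\tilde\nu_0\big(G\,e_k(uV_j)\big)+O(\lambda_j^C\varepsilon^{k+1}).
\end{equation}

At $u'=0$, $W$ is the sum of $M_j(\zeta_j)$ and a function of independent variables. So $\tilde\nu_0$ factorizes between site $j$ and the other sites, on monomials with free indices. Regard $G$ as a polynomial in $y_j$ and $Y-\varepsilon y_j$. The relation between moments and cumulants then reads
\begin{equation}\label{cum}
\tilde\nu_0(y_jG)=\sum_{p\ge0}\frac1{p!}\tilde\nu_0\big(C_{p+1}^{(j)}[\partial_{y_j}^p]G\big).
\end{equation}
This is a finite algebraic identity. It holds for each fixed choice of the replica indices, and so it also holds after some of them are summed.

Take $G=F\,e_k(uV_j)$ in \eqref{cum}. Only the component in which $y_j$ is nonzero occurs. In that component $\partial_{y_j}F=\varepsilon\partial F$ and $\partial_{y_j}V_j=\varepsilon JY$, and the latter does not contain $y_j$. Since $e_k'=e_{k-1}$, we get
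\[
\partial_{y_j}^pG=\varepsilon^p(\D^pF)\,e_k(uV_j)
\]
up to terms with at least $k+1$ powers of $\varepsilon$. Applying \eqref{taylor} on both sides of \eqref{cum} gives
\[
\nu_u(y_jF)=\sum_{p=0}^k\frac{\varepsilon^p}{p!}\nu_u\big(C^{(j)}_{p+1}[\D^p]F\big)+O(\lambda_j^C\varepsilon^{k+1}).
\]
Multiply by $\varepsilon$ and sum over $j$. The term $p=0$ vanishes because $C_1=0$, and the errors add up to $O(\varepsilon^k)$ by Assumption A.
\end{proof}

\begin{lemma}\label{stable}
The operators $1-uC_2J$ have uniformly bounded inverses for $u,\tau\in[0,1]$.
\end{lemma}

\begin{proof}
The operator $\Sigma=\nu_u(Y\otimes Y)$ is bounded. Equation \eqref{loopeq} with $F=Y$ and $k=1$ gives $\Sigma=C_2+uC_2J\Sigma+O(\varepsilon)$. Therefore
\[
(1-uC_2J)(1+u\Sigma J)=1+O(\varepsilon).
\]
Repeating the sites makes $\varepsilon$ as small as we wish without changing $C_2$. A Neumann series then gives a bounded right inverse, which is two-sided because the algebra is finite-dimensional. The uniform bound extends the result to $\tau=0$.
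\end{proof}

The variation rule stated in Subsection \ref{s:presc} shows that the Jacobian of $\mathcal T$ is $C_2J$, acting on the replica symmetric vectors $(\delta Q,\delta\hat Q)$. Taking difference quotients in $c=\mathcal T(c)$ gives $\partial_sc=(1-C_2J)^{-1}\partial_s\mathcal T$. Hence $c$ and all the $\Gamma_L$ are smooth in $s$, with uniformly bounded derivatives. This completes the proof of part (i) of Theorem \ref{main}.

\subsection{The expansion to all orders}\label{s:all}

We now show that the diagrams solve the loop equations. Treat $\varepsilon$ as a formal variable and let $0<u\le1$. Let $\mathbb G_u$ denote Wick contraction with the propagator $uJ(1-uC_2J)^{-1}$, and let $\Psi_{\ge3}$ be $\Psi$ without its quadratic term. Define
\[
\mu_u(F)=\frac{\mathbb G_u[Fe^{\Psi_{\ge3}}]}{\mathbb G_u[e^{\Psi_{\ge3}}]},\qquad I(u)=-\tfrac12\ln\det(1-uC_2J)+\ln\mathbb G_u[e^{\Psi_{\ge3}}],
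\]
with the determinant understood as in \eqref{G1}. Then $I(0+)=0$ and $I(1)=\sum_{L\ge1}\varepsilon^{2L-2}\Gamma_L$.

For integer $n$, $e^{I(u)}$ is the formal integral of $e^{\Psi}$ against the normalized weight $e^{-(\phi|J\phi)/2u}$. Integration by parts and differentiation in $u$ give
\begin{equation}\label{SD}
\mu_u(\phi F)=uJ\mu_u(\partial F+F\,\partial\Psi),\qquad I'(u)=\frac{\mu_u\big((\phi|J\phi)\big)-u\Tr1}{2u^2}.
\end{equation}
These identities hold for arbitrary symmetric invariant tensors $C_p$. At each order in $\varepsilon$ they are rational in $n$ and in the coefficients of the $C_p$. The denominators are powers of the determinant of multiplication by $1-uC_2J$ in the operator algebra. By polynomial continuation and Lemma \ref{stable}, they hold for our real $n$.

The map $F\mapsto F(\D)1$ is a bijection on polynomials, since its leading part is $F(uJY)$. So we can define a functional $\nu_u^\circ$ by
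\[
\nu_u^\circ\big(F(\D)1\big)=\mu_u(F).
\]
For $G=F(\D)1$ we have $\partial G=uJ(\partial F)(\D)1$. Writing $uJY=\D-\partial$ and using the first identity in \eqref{SD}, we obtain
\[
\nu_u^\circ(YG)=\mu_u(F\,\partial\Psi)=\nu_u^\circ\big((\partial\Psi)(\D)G\big).
\]
This is \eqref{loopeq} with $k=\infty$ and no remainder. Also $(\D|J\D)1=2u^2V+u\Tr1$, so the second identity in \eqref{SD} gives
\begin{equation}\label{Iprime}
\nu_u^\circ(V)=I'(u).
\end{equation}

Both $\nu_u$, up to the remainder, and $\nu_u^\circ$ therefore satisfy
\[
\nu(YF)=(1-uC_2J)^{-1}\Big[\nu(C_2\partial F)+\sum_{p\ge2}\frac{\varepsilon^{p-1}}{p!}\nu\big(C_{p+1}[\D^p]F\big)\Big],\qquad \nu(1)=1 .
\]
Each term on the right has either a lower degree in $Y$ than the left side, or an extra power of $\varepsilon$. We use induction on the order in $\varepsilon$ and, within each order, on the degree. With Lemma \ref{stable}, this shows that the coefficients of $\nu_u^\circ(F)$ are bounded uniformly in $u$ and $\tau$. The same induction gives
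\begin{equation}\label{match}
\nu_u(F)=\big[\nu_u^\circ(F)\big]_{<k}+O(\varepsilon^k),
\end{equation}
where $[\cdot]_{<k}$ keeps the powers of $\varepsilon$ below $k$. Its starting case $k=0$ is Lemma \ref{means}.

Inserting \eqref{match} and \eqref{Iprime} into \eqref{sumrule} proves (ii) for $m=0$ and $\tau>0$.

For (iii), take $u=1$ and write $Y=(Y_1,Y_2)$, so that $w^a\cdot w^b/N=Q_{ab}+\varepsilon(Y_1)_{ab}$. The second component of $\phi$ is the fluctuation of $Q$, and the second component of $\D$ is $\partial_{Y_2}+Y_1$. If $F$ depends on this component only, then $F(\D)1=F(Y_1)$. Hence $\nu_1^\circ(F(Y_1))=\mu_1(F)$, and \eqref{match} is (iii).

Now let $\tau\to0$ at fixed $N$. The function $\Phi$ and the overlap moments converge by Laplace's method and dominated convergence, using \eqref{crude} and Lemma \ref{net}. The coefficients converge by (i), and the error constants do not depend on $\tau$. So both statements hold at $\tau=0$.

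It remains to differentiate in $s$. Let $f$ be the remainder in (ii) after $K$ loops. By \eqref{crude} and \eqref{tail}, which also hold at $\tau=0$, we have $|\partial_s^{m+1}f|\le CN^{m+1}$. Finite differences with a small step $h$ give, in the supremum norm on $[-s_0,s_0]$,
\[
\|\partial_s^mf\|\le C\big(h^{-m}\|f\|+h\|\partial_s^{m+1}f\|\big)\le C\big(h^{-m}N^{-K}+hN^{m+1}\big).
\]
Choose $h$ of order $N^{-k-m-1}$, and then $K$ large. The right side is $O(N^{-k})$, and so are the derivatives of the terms with $k<L\le K$. This completes the proof of Theorem \ref{main}.\qed

\subsection{The eigenvalues of the Hessian and the first correction}

We finish by evaluating $\Gamma_1$. The operator $C_2$ has two diagonal blocks, $C^\rho$ from the assets and $C^\ell$ from the periods, and $\det(1-uC_2J)=\det(1-u^2C^\rho C^\ell)$. For integer $n\ge4$ the symmetric matrices split into three familiar sectors \cite{AT}.

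The replicon sector consists of the matrices with zero diagonal and zero row sums. By \eqref{mom}, $C_2^{(j)}$ acts on it as multiplication by $\E_jM_j''^2$.

The other two sectors are spanned by the matrices $e_a+e_b$ and $e_ad_{ab}$, where $\Su_ae_a^2=1$. In the anomalous sector $\Su_ae_a=0$, and in the longitudinal sector $e$ is constant. The Gram matrix of this pair is $\mathsf g(s)$ in the first case and $\mathsf g(2s)$ in the second. The products of the two matrices with $\Omega_j$ are $(\Su_ae_a\omega^a)(\Su_b\omega^b)$ and $\frac12\Su_ae_a(\omega^a)^2$. By \eqref{mom}, their covariance at fixed $\zeta_j$ is $\mathsf m_j(s)$ or $\mathsf m_j(2s)$. Here, with $M=M_j$ and $P=P_j$ as in \eqref{P},
\[
\mathsf g(x)=\begin{pmatrix}x&1\\1&\tau/2\end{pmatrix},
\]
\[
\mathsf m_j(x)=\begin{pmatrix}x^2M'^2M''+x(2M'M'''+M''^2)+M''''&xM'P'+P''\\ xM'P'+P''&M'P'+\tau P''/2\end{pmatrix}.
\]
Their means at fixed $\zeta_j$ vanish in the anomalous sector and equal $\sqrt s\,(sM'^2+M'',P)$ in the longitudinal one. Let $\mathsf v_j$ be the covariance matrix of $(sM'^2+M'',P)$ under $\E_j$. The blocks are shown in the table, where the sum runs over the assets for $C^\rho$ and over the periods for $C^\ell$.

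\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|c|}
\hline
Sector&Block&Multiplicity\\
\hline
longitudinal (L)&$\mathsf g(2s)^{-1}N^{-1}\sum_j\big[\E_j\mathsf m_j(2s)+s\,\mathsf v_j\big]$&$1$\\
\hline
anomalous (A)&$\mathsf g(s)^{-1}N^{-1}\sum_j\E_j\mathsf m_j(s)$&$n-1$\\
\hline
replicon (R)&$N^{-1}\sum_j\E_jM_j''^2$&$n(n-3)/2$\\
\hline
\end{tabular}
\end{center}

Let $D_{\rm L},D_{\rm A},D_{\rm R}$ be the determinants of $1-C^\rho C^\ell$ in the three blocks. Passing to a block respects products, and the trace is the sum of the block traces weighted by the multiplicities. Both facts persist under polynomial continuation, since $\mathsf g(s)$ and $\mathsf g(2s)$ are invertible for $|n|<1$. By Lemma \ref{stable}, no block determinant of $1-u^2C^\rho C^\ell$ vanishes for $u\in[0,1]$. The three determinants are therefore positive, and
\begin{equation}\label{oneloop}
\Gamma_1=-\frac12\Big[\ln D_{\rm L}+(n-1)\ln D_{\rm A}+\frac{n(n-3)}2\ln D_{\rm R}\Big].
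\end{equation}
At zero temperature $n=0$, so the mean optimal cost is
\[
\E\min H=-N\,\partial_s\Gamma_0(0,0)+\frac12\,\partial_s\ln\frac{D_{\rm L}}{D_{\rm A}}\Big|_{s=\tau=0}+O(1/N).
\]

The variance without a penalty, $\rho_i=0$ and $\ell_t(z)=z^2/2$ with $r<1$, lies outside Assumption A. It is exactly solvable, however, and so provides an independent check of \eqref{oneloop}. The saddle point equations give $C^\rho C^\ell=r$ in every sector, and \eqref{oneloop} becomes $\Gamma_1=-\frac14n(n+1)\ln(1-r)$. On the other hand, the Wishart distribution gives
\[
\E e^{sW}=(1+s\sigma^2)^{-(T-N)/2}\prod_{k=T-N+1}^T\Big(\frac N2\Big)^{n/2}\frac{\Gamma((k-n)/2)}{\Gamma(k/2)} .
\]
By Stirling's formula, the constant term of the logarithm of this expression is the same.

\section{Summary}

For Gaussian samples, smooth convex additive losses and smooth, strongly convex separable penalties satisfying Assumption A, the replica method gives the correct expansion in $1/N$ to every order. The result holds for small $|\beta n|$ and is uniform down to zero temperature. The Hessian, which in \cite{VCK} served as a test of stability, determines the first finite-size correction, and its inverse propagates all the later ones.

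Convexity enters in two places. It keeps the saddle point in a bounded region, and it makes the Langevin dynamics contract, which bounds all response functions. These bounds force the overlaps to concentrate, and concentration in turn forces the saddle point to be unique and stable. What remains is a recursion whose rules are polynomial in $n$. This is why continuing the diagrams term by term gives the true answer.

The proof does not cover kinked losses such as Expected Shortfall, hard bounds on the weights, or the critical region reached as the penalty is removed. In each case the constants in Lemma \ref{tree} diverge, and different estimates would be needed.

\begin{thebibliography}{99}
\bibitem{CKM} S. Ciliberti, I. Kondor and M. M\'ezard, On the feasibility of portfolio optimization under expected shortfall, \emph{Quant. Finance} 7 (2007) 389.
\bibitem{CM} S. Ciliberti and M. M\'ezard, Risk minimization through portfolio replication, \emph{Eur. Phys. J. B} 57 (2007) 175.
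\bibitem{VCK} I. Varga-Haszonits, F. Caccioli and I. Kondor, Replica approach to mean-variance portfolio optimization, \emph{J. Stat. Mech.} (2016) 123404.
\bibitem{BCCV} S. Bartolucci, F. Caccioli, F. Caravelli and P. Vivo, Large deviations for linear regressions, arXiv:2609.03111.
\bibitem{ST} M. Shcherbina and B. Tirozzi, Rigorous solution of the Gardner problem, \emph{Commun. Math. Phys.} 234 (2003) 383.
\bibitem{Tal} M. Talagrand, \emph{Mean Field Models for Spin Glasses}, Vol. I, Springer, 2011.
\bibitem{BCPS} J. Barbier, W.-K. Chen, D. Panchenko and M. S\'aenz, Performance of Bayesian linear regression in a model with mismatch, \emph{Inf. Inference} 14 (2025) iaaf019.
\bibitem{CCM} F. Camilli, P. Contucci and E. Mingione, The replica-symmetric formula for the Shcherbina--Tirozzi model, arXiv:2612.04291.
\bibitem{TAH} C. Thrampoulidis, E. Abbasi and B. Hassibi, Precise error analysis of regularized M-estimators in high dimensions, arXiv:1601.06233.
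\bibitem{STclt} M. Shcherbina and B. Tirozzi, Central limit theorems for order parameters of the Gardner problem, \emph{Markov Process. Related Fields} 9 (2003).
\bibitem{DGHL} H. Du, S. Gong, B. Huang and Z. Li, Free energy fluctuations of symmetric perceptron models up to and including criticality, arXiv:2610.31736.
\bibitem{BMRT} X. Bardina, D. M\'arquez-Carreras, C. Rovira and S. Tindel, Higher order expansions for the overlap of the SK model, in \emph{Seminar on Stochastic Analysis, Random Fields and Applications IV}, Birkh\"auser, 2004.
\bibitem{PRS} G. Parisi, F. Ritort and F. Slanina, Several results on the finite-size corrections in the Sherrington--Kirkpatrick spin-glass model, \emph{J. Phys. A} 26 (1993) 3775.
\bibitem{BG} G. Borot and A. Guionnet, Asymptotic expansion of $\beta$ matrix models in the one-cut regime, \emph{Commun. Math. Phys.} 317 (2013) 447.
\bibitem{Del} P. Deligne, La cat\'egorie des repr\'esentations du groupe sym\'etrique $S_t$, lorsque $t$ n'est pas un entier naturel, in \emph{Algebraic Groups and Homogeneous Spaces}, Tata Institute, 2007.
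\bibitem{FL} Y. V. Fyodorov and P. Le Doussal, Topology trivialization and large deviations for the minimum in the simplest random optimization, \emph{J. Stat. Phys.} 154 (2014) 466.
\bibitem{MS} J. A. Mingo and R. Speicher, Sharp bounds for sums associated to graphs of matrices, \emph{J. Funct. Anal.} 262 (2012) 2272.
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.
\bibitem{AT} J. R. L. de Almeida and D. J. Thouless, Stability of the Sherrington--Kirkpatrick solution of a spin glass model, \emph{J. Phys. A} 11 (1978) 983.
\end{thebibliography}

\end{document}
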